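\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\var}{\mathsf{var}}
\newcommand{\rel}{\mathsf{rel}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\Rest}{\mathsf{Rest}}

\title{Ranked Enumeration for MSO on Trees\\ with a Single Binary Heap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Amarilli, Bourhis, Capelli and Monet. For
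a fixed MSO query whose free variables are first-order, the answers on a tree
can be listed in the order given by a subset-monotone ranking function, with
linear preprocessing and delay $O(\log(K+1))$ after $K$ answers. Scores are
assumed to be computable in constant time. Like the original proof, ours applies
more generally to smooth multivalued d-DNNF circuits with a constant number of
variables.

The original algorithm maintains a priority queue at every gate, and builds these
queues with a persistent data structure that supports union in constant time. We
instead apply one local rewriting rule to the circuit, and then run a best-first
search with one ordinary binary heap.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A query can have many more answers than its user is willing to read.
\emph{Enumeration algorithms} therefore deliver the answers one at a time, and
are judged by their \emph{preprocessing time} and by the \emph{delay} from each
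answer to the next. For a fixed query of monadic second-order logic (MSO) with
free first-order variables, the answers on a tree can be enumerated with linear
preprocessing and constant delay~\cite{Bagan,KS,ABJM}. In \emph{ranked
enumeration}, the answers also have scores, and the best ones must come first.

Several kinds of scores have been considered for MSO. On words, Bourhis, Grez,
Jachiet and Riveros~\cite{BGJR} handle MSO cost functions. Gawrychowski, Manea
and Schmid~\cite{GMS} simplified and improved that result using Eppstein's
algorithm for $k$ shortest paths~\cite{Eppstein}, and Lohrey~\cite{Lohrey}
treats MSO-definable orders on compressed words. For additive weights, Eppstein
and Kurz~\cite{EK} find the $k$ best solutions of a fixed MSO problem on a
graph~$G$ of bounded treewidth in time $O(|G|+k\log|G|)$. The work closest to
ours is that of Amarilli, Bourhis, Capelli and Monet~\cite{ABCM}, who treat trees
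and all \emph{subset-monotone} ranking functions~\cite{TGR}. This class includes
sums, maxima and lexicographic orders.

\paragraph{Contributions.}
We give a simpler proof of the main theorem of~\cite{ABCM}, with the same
hypotheses and the same worst-case bounds. As in that paper, we assume throughout
that the score of an assignment of constantly many variables can be computed in
constant time.

\begin{result}
\label{res:mso}
Fix an MSO query whose free variables are first-order. Given a tree~$T$ and a
subset-monotone ranking function, the answers on~$T$ can be listed by
nonincreasing score with preprocessing $O(|T|)$ and delay $O(\log(K+1))$, where
$K$ counts the answers already listed.
\end{result}

We follow~\cite{ABJM,ABCM} in representing the answers by a circuit of products
and disjoint unions, called a \emph{smooth multivalued d-DNNF}. The difficulty
lies in the corresponding theorem for circuits~\cite[Theorem~4.1]{ABCM}, which we
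also reprove in full.

\begin{result}
\label{res:circuit}
Given a smooth multivalued d-DNNF~$C$ with a constant number of variables and a
subset-monotone ranking function, the satisfying assignments of~$C$ can be listed
by nonincreasing score with preprocessing $O(|C|)$ and delay $O(\log(K+1))$.
\end{result}

The only earlier proof of these statements that we know is the original one. It
runs a separate ranked enumeration at each gate. For this, it gives every gate a
priority queue, an assignment count and a table of past results. Product gates
also need a two-dimensional table of visited pairs, and a recursive procedure
coordinates the gates. Linear preprocessing relies on the persistent priority
queues of Brodal and Okasaki~\cite{BO}, which can be merged in constant time.

We use none of these structures. A best assignment is found by walking down the
circuit and taking the better input at each union. The alternatives rejected
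during this walk partition the remaining assignments, so we can repeat the
process on the best alternative. The only obstacle is that walks may be long, and
one rule for regrouping unions, rule~\eqref{eq:rule} below, makes them
logarithmic. The circuit never changes afterwards. The only outside results that
we use are the binary heap and the translation of MSO to tree automata.

The ideas that we combine are classical. Repeatedly partitioning the remaining
solutions is the method of Lawler and Murty~\cite{Lawler,Murty}, used for
subset-monotone rankings in~\cite{TGR}. It also gives the slower algorithm
of~\cite{ABCM} for circuits that need not be deterministic, a separate result
that we do not revisit. The rejected alternatives correspond to Eppstein's
sidetracks~\cite{Eppstein}. Reducing depth before partitioning is the strategy
of Eppstein and Kurz~\cite{EK}, who invoke a balancing theorem for tree
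decompositions; general balancing theorems also exist for circuits~\cite{GJL}.
We can do without such theorems because \emph{only the paths that follow best
choices need to be short}. These paths form a forest, so the skew-binary jump
pointers of Myers~\cite{Myers} suffice. Rule~\eqref{eq:rule} is his rule written
for union gates, and we prove all that we need about it. Skew-binary numbers are
also one of the ingredients of the queues of~\cite{BO}.

\paragraph{Paper structure.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:circuit} proves
Result~\ref{res:circuit}, and Section~\ref{sec:mso} deduces
Result~\ref{res:mso}. Section~\ref{sec:conclusion} contains closing remarks.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Assignments.}
Let $D$ be a finite set of \emph{values} and $X$ a set of $n$ \emph{variables}.
The number~$n$ is a constant, on which the $O(\cdot)$ notation may depend. An
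\emph{assignment} of $Y\subseteq X$ is a map $\tau\in D^Y$. When $Y$ and $Z$ are
disjoint, $\tau\in D^Y$ and $\sigma\in D^Z$ combine into
$\tau\times\sigma\in D^{Y\cup Z}$. We extend this product to sets of assignments
elementwise, and write $\uplus$ for disjoint union.

\paragraph{Multivalued circuits.}
A \emph{smooth multivalued d-DNNF}, or just \emph{circuit}, is a directed acyclic
graph~$C$ whose vertices are called \emph{gates}. The \emph{inputs} of a gate are
its in-neighbors. Each gate~$g$ has a set of variables $\var(g)$ and a set of
assignments $\rel(g)\subseteq D^{\var(g)}$, and is of one of three kinds.
\begin{itemize}
\item A \emph{literal} $\langle x:d\rangle$ has no inputs. Its only variable
  is~$x$ and its only assignment is $[x\mapsto d]$.
\item A \emph{$\times$-gate} has inputs $g_1,\dots,g_m$, with $m\geq1$, whose
  sets $\var(g_i)$ are pairwise disjoint. Then $\var(g)=\bigcup_i\var(g_i)$ and
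  $\rel(g)=\rel(g_1)\times\dots\times\rel(g_m)$.
\item A \emph{$\uplus$-gate} has inputs $g_1,\dots,g_m$, with $m\geq1$, whose
  sets $\var(g_i)$ are equal and whose sets $\rel(g_i)$ are pairwise disjoint.
  Then $\var(g)=\var(g_1)$ and $\rel(g)=\biguplus_i\rel(g_i)$.
\end{itemize}
In particular, $\var(g)$ and $\rel(g)$ are never empty. There is an \emph{output
gate}~$r$ with $\var(r)=X$, and the \emph{satisfying assignments} are the
elements of $\rel(C):=\rel(r)$. The size $|C|$ is the number of edges. We ignore
gates that have no path to~$r$.

\paragraph{Ranking functions.}
A \emph{ranking function} $w$ gives a real \emph{score} to each assignment of each
subset of~$X$.

\begin{definition}
\label{def:monotone}
We call $w$ \emph{subset-monotone} if $w(\tau)\leq w(\tau')$ implies
$w(\tau\times\sigma)\leq w(\tau'\times\sigma)$, for all disjoint
$Y,Z\subseteq X$, all $\tau,\tau'\in D^Y$ and all $\sigma\in D^Z$.
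\end{definition}

The definition in~\cite{ABCM} also requires this when $\tau$ and $\tau'$ are only
partially defined on~$Y$, so every function allowed there is allowed here. An
element of a set of assignments is \emph{maximal} if no element has a higher
score. Monotonicity enters the proof only through the next lemma.

\begin{lemma}
\label{lem:product}
Let $w$ be subset-monotone, let $Y_1,\dots,Y_m\subseteq X$ be pairwise disjoint,
and let $\tau_i$ be maximal in $S_i\subseteq D^{Y_i}$ for each~$i$. Then
$\tau_1\times\dots\times\tau_m$ is maximal in $S_1\times\dots\times S_m$.
\end{lemma}

\begin{proof}
Take any element of the product and replace its factors by the $\tau_i$, one at a
time. By Definition~\ref{def:monotone}, no replacement lowers the score.
\end{proof}

\paragraph{Enumeration and problem statement.}
A \emph{ranked enumeration} of a set lists each element exactly once, by
nonincreasing score, with ties in any order. After the preprocessing, the
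\emph{delay} is the worst-case time needed to produce the next element or to
report that there is none. We write $K$ for the number of elements already
listed. Logarithms are in base~$2$, and $O(\log(K+1))$ means $O(1)$ when $K=0$.

Our machine model is that of~\cite{ABCM}: a RAM with words of logarithmic size,
in which polynomially many cells can be addressed. Evaluating~$w$, and storing or
comparing scores, takes constant time.

\paragraph{Binary heaps.}
A binary heap keeps $m$ items with priorities in an array. Inserting an item and
extracting an item of highest priority both take worst-case time $O(\log(m+2))$.
Our heap will never have more items than there are satisfying assignments, so it
fits in polynomial memory.

\section{Ranked Enumeration for Smooth Multivalued d-DNNFs}
\label{sec:circuit}

This section proves Result~\ref{res:circuit}, in the following form.

\begin{theorem}
\label{thm:circuit}
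Let $n$ be a constant. Given a smooth multivalued d-DNNF~$C$ with $n$ variables
and a subset-monotone ranking function~$w$, a ranked enumeration of $\rel(C)$ can
be produced with preprocessing $O(|C|)$ and delay $O(\log(K+1))$.
\end{theorem}

We rewrite the circuit in Section~\ref{sec:preproc} and search it in
Section~\ref{sec:enum}.

\subsection{Preprocessing Phase}
\label{sec:preproc}

\paragraph{First step: putting best choices on the left.}
Bypass the gates with one input, and replace each gate with more than two inputs
by a chain of binary gates. Every gate~$g$ other than a literal now has a left
input $L(g)$ and a right input $R(g)$. Let $N=O(|C|)$ be the number of gates at
this point. We may assume $N\geq2$, since a single literal is trivial to handle.

Define the \emph{leftmost assignment} $\first(g)\in\rel(g)$ by
\[
\first(g)=
\begin{cases}
[x\mapsto d] & \text{if $g$ is the literal $\langle x:d\rangle$,}\\
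\first(L(g))\times\first(R(g)) & \text{if $g$ is a $\times$-gate,}\\
\first(L(g)) & \text{if $g$ is a $\uplus$-gate.}
\end{cases}
\]
Call $g$ \emph{oriented} if $\first(g)$ is maximal in $\rel(g)$. Literals are
oriented. If both inputs of~$g$ are oriented, then we can orient~$g$ and store
$\first(g)$ in constant time. Indeed, a $\times$-gate is already oriented by
Lemma~\ref{lem:product}, and for a $\uplus$-gate it suffices to swap the inputs
when $w(\first(L(g)))<w(\first(R(g)))$. We orient all gates bottom-up, and call
the resulting circuit~$C_0$.

\paragraph{Second step: shortening the spines.}
The \emph{spine} of a gate~$g$ is the longest prefix of the sequence
$g,L(g),L(L(g)),\dots$ that consists of $\uplus$-gates. We now make all spines
short.

Call the gates of~$C_0$ \emph{old}. We process the old $\uplus$-gates bottom-up,
modifying the circuit in place and giving each of them a \emph{level}
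$\ell(g)\geq1$. To process~$g$, look at the current spine of $L(g)$. If it begins
with two gates $u=L(g)$ and $v=L(u)$ of the same level, set
\begin{equation}
\label{eq:rule}
L(g):=L(v),\qquad
R(g):=R(g)\uplus\bigl(R(u)\uplus R(v)\bigr),\qquad
\ell(g):=\ell(u)+1 .
\end{equation}
Otherwise, leave $g$ unchanged and set $\ell(g):=1$. The two symbols $\uplus$
in~\eqref{eq:rule} stand for two \emph{new} gates, which we orient as we create
them and never modify again. The gates $u$ and~$v$ are not changed. Note that the
left input of an old gate is always an old gate below it, so the levels that we
inspect have already been defined.

\begin{claim}
\label{clm:spines}
The second step takes time $O(N)$. It yields a circuit with the same satisfying
assignments, in which every gate is oriented and every spine has at most
$3\log N$ gates.
\end{claim}

\begin{proof}
Each gate is processed in constant time. Just before an application
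of~\eqref{eq:rule}, we have
\[
\rel(g)=\rel(L(v))\uplus\rel(R(v))\uplus\rel(R(u))\uplus\rel(R(g))
\quad\text{and}\quad \first(g)=\first(L(v)),
\]
where the four gates in the union lie below~$g$ and have variables $\var(g)$.
So the rule creates no cycle, produces valid $\uplus$-gates, and preserves both
$\rel(g)$ and $\first(g)$. It therefore preserves $\rel$ and $\first$ at every
existing gate, and all gates remain oriented.

To bound the spines, we show by induction that each processed gate~$g$ has the
following properties.
\begin{enumerate}
\item[(a)] $L(g)$ is the gate reached from~$g$ by $2^{\ell(g)}-1$ left steps
  in~$C_0$.
\item[(b)] Every downward path starting at $R(g)$ contains at most
  $2(\ell(g)-1)$ new gates before its first old gate.
\item[(c)] The levels along the spine of~$g$ are strictly increasing, except that
  the first two may be equal.
\end{enumerate}
Let $\ell_1\leq\ell_2<\ell_3<\dots<\ell_t$, with $t\geq0$, be the levels along the
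spine of $L(g)$ just before $g$ is processed.

If the rule does not apply, then $\ell(g)=1$ and $g$ keeps its old inputs, which
gives (a) and~(b). Moreover $\ell_1,\dots,\ell_t$ is strictly increasing, and
putting $1$ in front of it gives~(c).

If the rule applies, write $k=\ell_1=\ell_2$, so that $\ell(g)=k+1$. By~(a) for
$u$ and~$v$, the number of left steps from $g$ to $L(v)$ in~$C_0$ is
$1+2(2^k-1)=2^{k+1}-1$, which gives~(a). A path starting at the new $R(g)$ crosses
at most two new gates before it reaches $R(u)$, $R(v)$ or the former right input
of~$g$, which is old. By~(b) for $u$ and~$v$, it thus meets at most $2+2(k-1)=2k$
new gates before an old one, which gives~(b). The levels along the spine of~$g$
are $k+1,\ell_3,\dots,\ell_t$, with $k+1\leq\ell_3$ if $t\geq3$, which gives~(c).

By~(a), all levels are at most $\log N$. By~(c), the spine of an old gate thus has
at most $\log N+1$ gates. A new gate created for~$g$ is $R(g)$ or an input of
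$R(g)$. By~(b), its spine consists of at most $2\log N-2$ new gates followed by
the (possibly empty) spine of an old gate.
\end{proof}

From now on, $C$ denotes the rewritten circuit.

\subsection{Enumeration Phase}
\label{sec:enum}

\paragraph{Boxes.}
A \emph{box} is a set $B=\{g_1,\dots,g_m\}$ of gates such that
$X=\var(g_1)\uplus\dots\uplus\var(g_m)$. In particular, $m\leq n$. Put
\[
\rel(B)=\rel(g_1)\times\dots\times\rel(g_m),\qquad
\first(B)=\first(g_1)\times\dots\times\first(g_m).
\]
By Lemma~\ref{lem:product}, $\first(B)$ is maximal in $\rel(B)$. We call
$w(\first(B))$ the \emph{score} of~$B$. Copying a box and computing its score take
constant time.

\begin{claim}
\label{clm:rest}
Given a box $B$, we can compute in time $O(\log N)$ a list $\Rest(B)$ of
$O(\log N)$ boxes whose sets of assignments partition
$\rel(B)\setminus\{\first(B)\}$.
\end{claim}

\begin{proof}
Start with the empty list and a copy $B'$ of~$B$. As long as $B'$ contains a
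gate~$g$ that is not a literal, do the following.
\begin{itemize}
\item If $g$ is a $\times$-gate, replace it in $B'$ by its two inputs.
\item If $g$ is a $\uplus$-gate, append the box $(B'\setminus\{g\})\cup\{R(g)\}$
  to the list, and replace $g$ in $B'$ by $L(g)$.
\end{itemize}
Both operations preserve $\first(B')$. They also preserve the fact that $\rel(B)$
is the disjoint union of $\rel(B')$ and of the sets of the listed boxes. At the
end, $B'$ contains only literals, so $\rel(B')=\{\first(B)\}$ and the list is as
required.

The first operation increases $|B'|$ and the second preserves it, so the first
occurs fewer than $n$ times. Hence at most $3n$ gates are in $B'$ initially or are
put there by the first operation. The second operation only walks down the spines
of these gates, so it occurs at most $9n\log N$ times by Claim~\ref{clm:spines}.
\end{proof}

\paragraph{The algorithm.}
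Algorithm~\ref{alg:enum} repeatedly takes a box~$B$ of highest score, outputs
$\first(B)$, and replaces $B$ by $\Rest(B)$. Inserting these boxes into a heap one
by one would cost an extra logarithmic factor, so we insert the whole list as one
item. Thus the items of the heap are pointers to nonempty lists of boxes. The
priority of a list is the highest score of its boxes, which we find by scanning
the list when we insert it.

\begin{algorithm}[t]
\DontPrintSemicolon
$H\gets$ a binary heap containing one list, whose only box is $\{r\}$\;
\While{$H$ is not empty}{
  Extract from $H$ a list $F$ of highest priority\;
  Scan $F$ and remove from it a box $B$ of highest score\;
  Insert the lists $F$ and $\Rest(B)$ into $H$, skipping any that is empty\;
  Output $\first(B)$\;
}
\caption{Ranked enumeration on the rewritten circuit}
\label{alg:enum}
\end{algorithm}

\begin{claim}
\label{clm:enum}
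Algorithm~\ref{alg:enum} produces a ranked enumeration of $\rel(C)$ with delay
$O(\log N+\log(K+1))$.
\end{claim}

\begin{proof}
Between iterations, the sets $\rel(B)$ of the stored boxes partition the
satisfying assignments that have not yet been output. This is true initially and
is preserved by Claim~\ref{clm:rest}. The box~$B$ chosen in an iteration has the
highest score of all stored boxes, so $\first(B)$ is maximal among the remaining
assignments. Since lists and sets $\rel(B)$ are nonempty, the heap becomes empty
exactly when no assignment remains.

Every list has $O(\log N)$ boxes when it is created and can only shrink, so the
scans and the computation of $\Rest(B)$ take time $O(\log N)$. Each iteration
performs one extraction and at most two insertions. After $K$ iterations the heap
therefore has at most $K+1$ items, and the heap operations of the next iteration
take time $O(\log(K+2))$.
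\end{proof}

It remains to remove the term $\log N$. We do so by computing the first few
outputs in advance, a familiar device that is also used in~\cite{GMS}.

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
After the two steps of Section~\ref{sec:preproc}, and still within the
preprocessing, run Algorithm~\ref{alg:enum} until it stops or has completed
$\lceil\sqrt N\rceil$ iterations, storing its outputs. By Claim~\ref{clm:enum},
this takes time $O(\sqrt N\log N)=O(N)$. In the enumeration phase, first list the
stored assignments with constant delay, and then resume the algorithm if it has
not stopped. From then on $K\geq\sqrt N$, so $\log N\leq2\log K$ and the delay is
$O(\log(K+1))$.
\end{proof}

\begin{remark}
This last step is also useful for the algorithm of~\cite{ABCM}. The analysis in
its arXiv version bounds the size of every queue by $K+1$, although the queue of a
$\uplus$-gate may hold $\Theta(|C|)$ entries from the start. Counting these
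entries gives delay $O(\log(|C|+K))$, and computing the first outputs in advance
restores the stated bound.
\end{remark}

\section{Application to Monadic Second-Order Queries}
\label{sec:mso}

We now deduce Result~\ref{res:mso}. The translation to circuits is
standard~\cite{ABJM,ABCM}, and we include it so that the proof is complete.

\paragraph{Trees and MSO on trees.}
For a finite alphabet~$\Lambda$, a \emph{$\Lambda$-tree}~$T$ is a finite rooted
ordered tree in which each node~$v$ has zero or two children and a label
$\lambda(v)\in\Lambda$. We identify a tree with its set of nodes, and write $T_v$
for the subtree rooted at~$v$. MSO formulas can test labels and the two child
relations, and can quantify over nodes and sets of nodes. If $X$ is the set of
free variables of a formula~$\Phi$, all of them first-order, then the
\emph{answers} of~$\Phi$ on~$T$ are the maps $\alpha\colon X\to T$ that make
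$\Phi$ true.

A \emph{deterministic bottom-up automaton} over an alphabet~$\Gamma$ has a finite
set of states~$Q$, accepting states $Q_{\mathrm f}\subseteq Q$, and functions
$\iota\colon\Gamma\to Q$ and $\delta\colon Q\times Q\times\Gamma\to Q$. A leaf
labeled~$a$ receives the state $\iota(a)$. A node labeled~$a$ whose children have
states $q_1,q_2$ receives the state $\delta(q_1,q_2,a)$. The tree is accepted if
the state of its root is in~$Q_{\mathrm f}$.

To \emph{annotate} a $\Lambda$-tree by a map~$\alpha$ from variables to nodes is
to relabel each node~$v$ by $(\lambda(v),\alpha^{-1}(v))$. By the theorem of
Thatcher and Wright~\cite{TW}, for every~$\Phi$ as above there is a deterministic
bottom-up automaton over $\Lambda\times2^X$ with the following property: for
all~$T$ and $\alpha\colon X\to T$, it accepts $T$ annotated by~$\alpha$ if and
only if $\alpha$ is an answer of~$\Phi$ on~$T$.

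\paragraph{Ranked enumeration for MSO.}
The formal version of Result~\ref{res:mso} is as follows.

\begin{theorem}
\label{thm:mso}
Fix an alphabet~$\Lambda$ and an MSO query~$\Phi$ whose free variables~$X$ are
first-order. Given a $\Lambda$-tree~$T$ and a subset-monotone ranking function
for the variables~$X$ and the values $D=T$, a ranked enumeration of the answers
of~$\Phi$ on~$T$ can be produced with preprocessing $O(|T|)$ and delay
$O(\log(K+1))$.
\end{theorem}

If $X$ is empty, it suffices to run the automaton. Otherwise, the theorem follows
by applying Theorem~\ref{thm:circuit} to the circuit given by the next
proposition.

\begin{proposition}
\label{prp:compile}
Fix $\Lambda$ and $\Phi$ as above, with $X\neq\emptyset$. Given a
$\Lambda$-tree~$T$, in time $O(|T|)$ we can either report that $\Phi$ has no
answer on~$T$, or build a circuit whose satisfying assignments are the answers.
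\end{proposition}

\begin{proof}
Take the automaton for~$\Phi$. For $v\in T$, $Y\subseteq X$ and $q\in Q$, let
$S(v,Y,q)$ be the set of maps $\alpha\colon Y\to T_v$ such that $v$ receives the
state~$q$ in $T_v$ annotated by~$\alpha$. Write $[Y\mapsto v]$ for the map that
sends all of~$Y$ to~$v$. If $v$ is a leaf, then $S(v,Y,q)$ is $\{[Y\mapsto v]\}$
when $\iota(\lambda(v),Y)=q$, and is empty otherwise. If $v$ has children
$v_1,v_2$, then
\begin{equation}
\label{eq:dp}
S(v,Y,q)=\biguplus\ \{[Y_0\mapsto v]\}\times S(v_1,Y_1,q_1)\times S(v_2,Y_2,q_2),
\end{equation}
where the union ranges over all $(Y_0,Y_1,Y_2,q_1,q_2)$ with
$Y=Y_0\uplus Y_1\uplus Y_2$ and $\delta(q_1,q_2,(\lambda(v),Y_0))=q$. The union is
disjoint: a map $\alpha$ determines $Y_0,Y_1,Y_2$ as the preimages of
$\{v\},T_{v_1},T_{v_2}$, and it determines $q_1,q_2$ because the automaton is
deterministic. Likewise, the set of answers is
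$\biguplus_{q\in Q_{\mathrm f}}S(v_0,X,q)$, where $v_0$ is the root.

Going up the tree, we record which sets $S(v,Y,q)$ are nonempty, and build a gate
for each nonempty one with $Y\neq\emptyset$. A set $\{[Z\mapsto v]\}$ with
$Z\neq\emptyset$ is the product of the literals $\langle z:v\rangle$ for $z\in Z$,
which settles the leaves. At an internal node, drop from~\eqref{eq:dp} the terms
that have an empty factor; the set is nonempty exactly when some term remains. In
the remaining terms, drop the factors over no variables, since each of them
consists of the empty assignment alone. When $Y\neq\emptyset$, every term keeps at
least one factor, and we obtain a valid $\uplus$-gate over $\times$-gates.

This takes constant time per node. Finally, the output gate is the union of the
nonempty sets $S(v_0,X,q)$ with $q\in Q_{\mathrm f}$. If there are none, then
$\Phi$ has no answer.
\end{proof}

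\section{Conclusion}
\label{sec:conclusion}

We have recovered the bounds of~\cite{ABCM} for subset-monotone rankings, both on
smooth multivalued d-DNNFs with a constant number of variables and for fixed MSO
queries with free first-order variables on trees. The preprocessing shortens the
paths of best choices. The enumeration then needs only one invariant: the stored
boxes partition the remaining assignments.

The rewritten circuit depends on the ranking function, since the orientation
determines which paths are shortened. Changing one score may therefore affect many
gates. Our proof does not address the question, raised in~\cite{ABCM}, of
supporting updates to the scores or to the tree.

\end{document}
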